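\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\J}{\mathbf{J}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\eR}{\mathbf{e}_{R}}
\newcommand{\deR}{\dot{\mathbf{e}}_{R}}
\newcommand{\ew}{\mathbf{e}_{\omega}}
\newcommand{\dew}{\dot{\mathbf{e}}_{\omega}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\LARGE\bf On proving exponential quadrotor attitude tracking\\
from the energy balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Ramp and Papadopoulos
for geometric attitude tracking with saturated damping. The theorem asserts
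exponential stability for all positive scalar gains and all references of
bounded angular velocity. It covers initial attitude errors below
$180^\circ$, subject to an explicit bound on the initial angular velocity
error. The published proof adds a cross term to the energy and tunes its
coefficient to make three matrices positive definite. The present proof has
no such coefficient and no definiteness test. It rests on one observation:
the angular momentum error plus the scaled attitude error obeys a stable
first-order linear equation, whose input is bounded by the velocity error
that the damping dissipates. As a result, the energy halves in a fixed time.
The companion position tracking theorem follows from Gronwall's inequality,
for all positive gains, provided that the commanded acceleration is bounded
and the computed attitude remains defined and of bounded rate. As in the
original statements, the commanded thrust and torque are assumed to be
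delivered exactly.
\end{abstract}

\section{Introduction}

Geometric controllers let a quadrotor perform large rotations by defining
the tracking errors directly on SO(3). A maneuver is usually assembled from
an \emph{Attitude Mode} and a \emph{Position Mode} \cite{LLM}. To respect
motor limits, Ramp and Papadopoulos \cite{RP} proposed an attitude
controller with saturated damping. Their main theorem,
\cite[Prop.~3]{RP}, states that it is almost globally exponentially stable,
and \cite[Prop.~4]{RP} extends this to the Position Mode.

The difficulty in such theorems is that the derivative of the energy
controls only the angular velocity error. The established remedy is to add a
small cross term to the energy \cite{Kod,WK}. It is used on SO(3) in
\cite{LLM,Lee,GLL,LCE}, in \cite{RP}, and in recent work such as
\cite{Nakano}. The coefficient of that term must be small enough both to
keep the new function positive and to make its derivative negative. In
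\cite{RP} this leads to three $2\times2$ matrices and three simultaneous
restrictions. For the Position Mode, \cite{RP} refers to the joint Lyapunov
argument of Lee, Leok and McClamroch. That argument needs a second cross
term, inequalities between the gains, and an initial attitude error below
$90^\circ$. Larger errors are treated separately, and yield exponential
attractiveness \cite[Props.~3, 4]{LLM}.

The starting point of this work is the vector $\s=\J\ew+k_R\eR$, where $\J$
is the inertia matrix, $\ew$ and $\eR$ are the angular velocity and attitude
errors, and $k_R$ is the attitude gain. The restoring torque cancels in
$\dot{\s}+\s$, and what remains is bounded by a multiple of $\nm{\ew}$. The
energy balance makes $\ew$ square integrable, so $\s$ is square integrable
too, and these two vectors determine the whole error. Exponential decay
follows from upper bounds alone, with nothing to tune. Under the assumptions
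listed in the abstract, the Position Mode then needs only a linear estimate,
with no gain conditions and no case distinction at $90^\circ$.

Several ingredients are borrowed. The energy balance is that of
\cite{Lee,GLL,RP}. Deducing exponential decay from a bound on the integral
of the energy is classical \cite[Ch.~8]{Komornik}, \cite{TPL}. Recovering
the undamped variables from the dissipated ones is the idea behind output
injection \cite{TPL} and Praly's observer-based construction of strict
Lyapunov functions \cite{Praly}. The vector $\s$ has the form of a sliding
variable \cite{SL,Lopez}. In those works the controller is designed around
that variable, whereas here it serves only the analysis. Cascade arguments
for the translational errors appear, for other controllers, in
\cite{Franchi,Lopez}. The contribution is the resulting short proof for the
unmodified controller of \cite{RP}.

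Section~\ref{sec:model} recalls the model. Section~\ref{sec:att} proves the
attitude theorem and Section~\ref{sec:pos} the position theorem. The
kinematic facts they use are proved in the Appendix, as Propositions~1
and~2, so that Propositions~3 and~4 keep their numbers from \cite{RP}.

\section{Quadrotor Kinetics Model}\label{sec:model}

The vehicle has mass $m$ and a symmetric positive definite inertia matrix
$\J$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Its
position is $\mathbf{x}$, its velocity $\mathbf{v}$, its attitude
$\R\in\mathrm{SO}(3)$, and its body-frame angular velocity $\om$. The inputs
are the collective thrust $f$, acting along the body axis $\mathbf{e}_3$,
and the body torque $\mathbf{u}$. With $\mathbf{E}_3$ the upward vertical,
\begin{align}
\dot{\mathbf{x}}&=\mathbf{v}, &
m\dot{\mathbf{v}}&=-mg\mathbf{E}_3+f\R\mathbf{e}_3,\label{trans}\\
\dot{\R}&=\R S(\om), &
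\J\dot{\om}&=\mathbf{u}-\om\times\J\om,\label{rot}
\end{align}
where $S(\mathbf{a})\mathbf{b}=\mathbf{a}\times\mathbf{b}$. Norms are
Euclidean or induced. Both inputs are applied as commanded, so the thrust
allocation of \cite{RP} plays no part below.

\section{Exploiting the Dissipated Energy}\label{sec:att}

\subsection{Attitude tracking errors}

Let $\R_d(t)$ be a $C^2$ reference with $\dot{\R}_d=\R_dS(\om_d)$. Put
$\Q=\R_d^T\R$ and $\w=\Q^T\om_d$. The errors of \cite{Lee,RP} are
\begin{gather}
\Psi=2-\sqrt{1+\tr\Q},\qquad
\eR=\frac{S^{-1}(\Q-\Q^T)}{2\sqrt{1+\tr\Q}},\label{errors}\\
\ew=\om-\w.\nonumber
\end{gather}
The vector $\eR$ is defined on $L_2=\{\Psi<2\}$, where $\Q$ is a rotation by
less than $180^\circ$. On this set, Propositions~1 and~2 give
\begin{gather}
\nm{\eR}^2\le\Psi\le2\nm{\eR}^2,\label{quad}\\
\dot\Psi=\eR^T\ew,\qquad \nm{\deR}\le\tfrac12\nm{\ew},\label{kin}\\
\dot{\w}=\Q^T\dot{\om}_d-\ew\times\w.\label{wdot}
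\end{gather}

\subsection{Attitude tracking controller}

The controller of \cite{RP} is
\begin{equation}
\mathbf{u}=-k_R\eR-\frac{k_\omega\ew}{\sqrt{1+\nm{\ew}^2}}
+\J\Q^T\dot{\om}_d+\w\times\J\w,\label{control}
\end{equation}
and the reference is required to satisfy, for some $B_2>0$,
\begin{equation}
\nm{2\J-(\tr\J)\mathbf{I}}\,\nm{\om_d(t)}\le B_2.\label{rate}
\end{equation}
The matrix in (\ref{rate}) has trace $-\tr\J\ne0$. Hence (\ref{rate}) simply
says that $\nm{\om_d}\le\bar\omega$, where
$\bar\omega=B_2/\nm{2\J-(\tr\J)\mathbf{I}}$.

\medskip
\textbf{Proposition 3.} \emph{Let $k_R,k_\omega>0$, let (\ref{rate}) hold
for $t\ge0$, and suppose that}
\begin{equation}
\Psi(0)<2,\qquad
\nm{\ew(0)}^2<\frac{2k_R}{\lambda_{\max}}\bigl(2-\Psi(0)\bigr).\label{init}
\end{equation}
\emph{Then the solution of (\ref{rot}), (\ref{control}) exists and stays in
$L_2$ for all $t\ge0$. There are $M,\tau>0$, depending only on
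$\J,k_R,k_\omega,B_2$, such that}
\begin{gather}
\nm{(\eR,\ew)(t)}\le M\nm{(\eR,\ew)(0)}\,e^{-\tau t/2},\label{expatt}\\
\Psi(t)<\min\{2,\,4e^{-\tau t}\}.\label{psibound}
\end{gather}

\textbf{Proof}: Write $X\lesssim Y$ if $X\le CY$ for a constant $C$
depending only on $\J,k_R,k_\omega,B_2$. By (\ref{quad}), the energy
\[
V=\tfrac12\ew^T\J\ew+k_R\Psi
\]
satisfies
\begin{equation}
V\lesssim\nm{\eR}^2+\nm{\ew}^2\lesssim V.\label{equiv}
\end{equation}

\emph{(a) Energy balance.} Substituting (\ref{rot}), (\ref{wdot}) and
(\ref{control}) into $\J\dew=\J\dot{\om}-\J\dot{\w}$, with $\om=\ew+\w$,
gives
\begin{align}
\J\dew={}&-k_R\eR+\mathbf{r},\label{closed}\\
\mathbf{r}={}&-\frac{k_\omega\ew}{\sqrt{1+\nm{\ew}^2}}-\ew\times\J\om
\nonumber\\
&+\J(\ew\times\w)-\w\times\J\ew.\nonumber
\end{align}
The second term of $\mathbf{r}$ is orthogonal to $\ew$. So is the sum of the
last two, because $\ew^T\J(\ew\times\w)$ and $\ew^T(\w\times\J\ew)$ are the
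same triple product. With (\ref{kin}),
\[
\dot V=\ew^T\mathbf{r}=-\frac{k_\omega\nm{\ew}^2}{\sqrt{1+\nm{\ew}^2}}\le0 .
\]

\emph{(b) Boundedness.} By (\ref{init}), $V\le V(0)<2k_R$. Hence
$\Psi\le V(0)/k_R<2$ and $\nm{\ew}<\bar e:=\sqrt{4k_R/\lambda_{\min}}$. The
errors stay in a compact subset of their domain, so the solution exists for
all $t\ge0$. Since $\nm{\w}\le\bar\omega$ and
$\nm{\om}\le\bar\omega+\bar e$,
\begin{equation}
\nm{\ew}^2\lesssim-\dot V,\qquad \nm{\mathbf{r}}\lesssim\nm{\ew}.
\label{diss}
\end{equation}

\emph{(c) A first-order equation.} Let $\s=\J\ew+k_R\eR$. By (\ref{closed}),
\begin{equation}
\dot{\s}+\s=\mathbf{r}+\J\ew+k_R\deR .\label{filter}
\end{equation}
By (\ref{kin}) and (\ref{diss}), the right side has norm
$\lesssim\nm{\ew}$. Squaring and discarding $\nm{\dot{\s}}^2$ gives
\begin{equation}
\tfrac{d}{dt}\nm{\s}^2+\nm{\s}^2\lesssim\nm{\ew}^2 .\label{square}
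\end{equation}

\emph{(d) Exponential stability.} By (\ref{equiv}) and the definition of
$\s$, we have $\nm{\s}^2\lesssim V\lesssim\nm{\s}^2+\nm{\ew}^2$. For $t'>t$,
integrating (\ref{diss}) and then (\ref{square}) gives
\[
\int_t^{t'}\!\nm{\ew}^2\lesssim V(t),\qquad
\int_t^{t'}\!\nm{\s}^2\lesssim\nm{\s(t)}^2+V(t)\lesssim V(t).
\]
Thus $\int_t^{t'}V\le TV(t)$ for a constant $T>0$. Take $t'=t+2T$. Since $V$
is nonincreasing, $2TV(t+2T)\le TV(t)$. So $V$ at least halves in every
interval of length $2T$, and
\[
V(t)\le2V(0)e^{-\tau t},\qquad \tau=\frac{\ln2}{2T}.
\]
Now (\ref{equiv}) gives (\ref{expatt}). The bounds $k_R\Psi\le V$ and
$V(0)<2k_R$ give (\ref{psibound}). $\blacksquare$

\medskip
The region (\ref{init}) is exactly that of \cite{RP}. It is called almost
global because it admits every initial attitude except the half-turns from
$\R_d(0)$. The constants are uniform over this region. If the reference is
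given only on an interval $[0,t^*)$, the same proof gives the same estimates
on that interval.

The rate is explicit. The constants in the first inequality of (\ref{diss})
and in (\ref{square}) can be taken as $1/a$ and $L^2$, where
\begin{align*}
a&=k_\omega/\sqrt{1+\bar e^{\,2}},\\
L&=k_\omega+\tfrac12k_R+\lambda_{\max}(1+3\bar\omega+\bar e).
\end{align*}
The two comparisons that open step (d) read
\begin{align*}
\nm{\s}^2&\le(2\lambda_{\max}+k_R)V,\\
V&\le\Bigl(\frac{\lambda_{\max}}2+\frac{4\lambda_{\max}^2}{k_R}\Bigr)
\nm{\ew}^2+\frac4{k_R}\nm{\s}^2 .
\end{align*}
Hence one may take
\[
T=\frac{\lambda_{\max}}{2a}+\frac4{k_R}
\Bigl(2\lambda_{\max}+k_R+\frac{\lambda_{\max}^2+L^2}{a}\Bigr).
\]
No sharpness is claimed for this value.

Steps (a) and (b) are shared with the earlier proofs. Steps (c) and (d)
replace the construction in \cite[Eqs.~(26)--(37)]{RP}. The two approaches
are related, since the expansion of $\nm{\s}^2$ contains the classical cross
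term $\eR^T\J\ew$. That term has no sign, which is why its coefficient must
be restricted. The square $\nm{\s}^2$ is nonnegative, and (\ref{filter})
supplies its derivative bound at once. If a strict Lyapunov function is
wanted, $\nm{\s}^2+(1+L^2)V/a$ is one: its derivative is at most
$-\nm{\s}^2-\nm{\ew}^2$.

\section{Stability in the Position Mode}\label{sec:pos}

\subsection{Position tracking controller}

Let $\mathbf{x}_d(t)$ be a $C^4$ position command and $\mathbf{e}_{1_d}(t)$
a $C^2$ unit heading vector. Put $\mathbf{e}_x=\mathbf{x}-\mathbf{x}_d$,
$\mathbf{e}_v=\dot{\mathbf{e}}_x$, $\z=(\mathbf{e}_x,\mathbf{e}_v)$, and
\[
\A_0=mg\mathbf{E}_3+m\ddot{\mathbf{x}}_d,\qquad
\A=\A_0-k_x\mathbf{e}_x-k_v\mathbf{e}_v .
\]
The thrust is $f=\A^T\R\mathbf{e}_3$. The torque is (\ref{control}), with
$\R_d$ replaced by the computed attitude of \cite{LLM},
\begin{gather*}
\R_x=[\,\mathbf{b}_2\times\mathbf{b}_3,\ \mathbf{b}_2,\ \mathbf{b}_3\,],\\
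\mathbf{b}_3=\frac{\A}{\nm{\A}},\qquad
\mathbf{b}_2=\frac{\A\times\mathbf{e}_{1_d}}{\nm{\A\times\mathbf{e}_{1_d}}}.
\end{gather*}
Two assumptions are made.
\begin{itemize}
\item[(i)] $\nm{\A_0(t)}\le B$ for a constant $B$.
\item[(ii)] Along the motion, $\A\times\mathbf{e}_{1_d}\ne\mathbf{0}$ and
the angular velocity of $\R_x$ satisfies (\ref{rate}).
\end{itemize}
The rate condition is stated in \cite[Prop.~4]{RP}. The remaining conditions
are the standing assumptions of the argument to which \cite{RP} refers; see
\cite[Sec.~V]{LLM}.

\medskip
\textbf{Proposition 4.} \emph{Let $k_x,k_v,k_R,k_\omega>0$. Consider a
closed-loop solution on $[0,t^*)$, $t^*\le\infty$, that satisfies (i), (ii)
and (\ref{init}), with $\z(0)$ arbitrary. Then, on that interval,}
\begin{equation}
\nm{(\z,\eR,\ew)(t)}\le M'\nm{(\z,\eR,\ew)(0)}\,e^{-\gamma t},
\label{expfull}
\end{equation}
\emph{where $M',\gamma>0$ depend only on $m,\J,B,B_2$ and the gains.}

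\textbf{Proof}: Along the solution, $\R_x(t)$ is a $C^2$ reference
satisfying (\ref{rate}), so (\ref{expatt}) holds. Put
$\eta=\nm{(\eR,\ew)(0)}$, and note that $\eta^2<1+\bar e^{\,2}$.

\emph{(a) Translational errors.} By (\ref{trans}),
\[
m\dot{\mathbf{e}}_v=-k_x\mathbf{e}_x-k_v\mathbf{e}_v+\boldsymbol{\delta},
\qquad
\boldsymbol{\delta}=(\A^T\R\mathbf{e}_3)\R\mathbf{e}_3-\A .
\]
Here $\nm{\boldsymbol{\delta}}$ is the distance from
$\A=\nm{\A}\R_x\mathbf{e}_3$ to the line spanned by $\R\mathbf{e}_3$. By
Proposition~1,
\[
\nm{\boldsymbol{\delta}}\le\nm{\A}\,\nm{\R\mathbf{e}_3-\R_x\mathbf{e}_3}
\le2\nm{\A}\,\nm{\eR}.
\]
Since $\nm{\A}\le B+(k_x+k_v)\nm{\z}$, it follows that
\[
\nm{\boldsymbol{\delta}}/m\le c\,\eta\,e^{-\tau t/2}(1+\nm{\z}),
\]
with $c=2M(B+k_x+k_v)/m$.

\emph{(b) Exponential stability.} We have
$\dot{\z}=\mathbf{F}\z+(\mathbf{0},\boldsymbol{\delta}/m)$. The eigenvalues
of the constant matrix $\mathbf{F}$ are the roots of $mp^2+k_vp+k_x$, which
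have negative real parts. Hence $\nm{e^{\mathbf{F}t}}\le Ne^{-\gamma t}$ for
some $N$ and some $\gamma\in(0,\tau/2)$. Let $\beta=\tau/2-\gamma$ and
$y=e^{\gamma t}\nm{\z}$. Variation of constants and $\nm{\z}\le y$ give
\[
y(t)\le N\nm{\z(0)}+Nc\,\eta\int_0^te^{-\beta\sigma}
\bigl(1+y(\sigma)\bigr)\,d\sigma .
\]
With $\kappa=Nc/\beta$, Gronwall's inequality yields
\[
y(t)\le\bigl(N\nm{\z(0)}+\kappa\eta\bigr)e^{\kappa\eta}.
\]
The factor $e^{\kappa\eta}$ is uniformly bounded, so this and (\ref{expatt})
give (\ref{expfull}). $\blacksquare$

\subsection{The assumption on the computed attitude}

When (i) and (ii) hold for all time, (\ref{expfull}) is the exponential
stability asserted in \cite[Prop.~4]{RP}. Assumption (ii) concerns the
motion, since $\R_x$ depends on the state. For small initial errors it
follows from conditions on the command alone.

Indeed, suppose that (i) holds, that
$\nm{\A_0\times\mathbf{e}_{1_d}}\ge2\epsilon>0$, and that $\dot{\A}_0$ and
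$\dot{\mathbf{e}}_{1_d}$ are bounded. While
$\nm{\z}<\rho:=\epsilon/(k_x+k_v)$, we have
$\nm{\A\times\mathbf{e}_{1_d}}\ge\epsilon$ and
$\nm{\boldsymbol{\delta}}\le\nm{\A}\le B+\epsilon$. Then
$\dot{\mathbf{e}}_v$, $\dot{\A}$ and $\dot{\R}_x$ are bounded independently
of the solution, which fixes a value of $B_2$. For sufficiently small
initial errors, (\ref{expfull}) keeps $\nm{\z}\le\rho/2$. The solution
therefore exists, and satisfies (ii), for all time.

\section{Conclusion and Future Work}

The attitude theorem of \cite{RP} was proved for its full range of gains,
references and initial conditions. The proof uses the energy balance and the
first-order equation (\ref{filter}). Under assumptions (i) and (ii), the
position theorem followed for all positive gains. Verifying (ii) in advance
for large initial errors, and accounting for motors that saturate, are left
for future work.

\appendices
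\section{Attitude Error Kinematics}

The following facts are known; see \cite{Lee}. They are derived here from
the standard unit quaternion formulas \cite{Shuster}.

\medskip
\textbf{Proposition 1.} \emph{In $L_2$, (\ref{quad}) holds, $\nm{\eR}<1$,
and $\nm{\Q\mathbf{b}-\mathbf{b}}\le2\nm{\eR}$ for every unit vector
$\mathbf{b}$.}

\textbf{Proof}: Let $\Q$ be the rotation by $\theta\in[0,\pi)$ about the
unit vector $\mathbf{n}$. Its unit quaternion is $q_0=\cos(\theta/2)>0$,
$\q=\sin(\theta/2)\mathbf{n}$. Rodrigues' formula gives
\begin{align*}
1+\tr\Q&=2+2\cos\theta=4q_0^2,\\
\Q-\Q^T&=2\sin\theta\,S(\mathbf{n})=4q_0S(\q).
\end{align*}
Thus
\[
\eR=\q,\qquad \Psi=2-2q_0=\frac{2\nm{\q}^2}{1+q_0},
\]
which proves the first two claims. A rotation by $\theta$ moves a unit
vector by at most $2\sin(\theta/2)=2\nm{\eR}$. $\blacksquare$

\medskip
\textbf{Proposition 2.} \emph{In $L_2$, (\ref{kin}) and (\ref{wdot}) hold.}

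\textbf{Proof}: We have $\dot{\Q}=\Q S(\om)-S(\om_d)\Q=\Q S(\ew)$.
Differentiating $\w=\Q^T\om_d$ therefore gives (\ref{wdot}). In quaternion
form, the same kinematic equation reads
\[
\dot q_0=-\tfrac12\q^T\ew,\qquad
\dot{\q}=\tfrac12(q_0\ew+\q\times\ew).
\]
Hence $\dot\Psi=-2\dot q_0=\eR^T\ew$, and
\[
4\nm{\deR}^2=q_0^2\nm{\ew}^2+\nm{\q\times\ew}^2\le\nm{\ew}^2 .
\quad\blacksquare
\]

\end{document}
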